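# Minimax-Optimal Regret for Infinite-Horizon Reinforcement and Imitation Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in discounted linear Markov decision processes (MDPs) with unknown transitions and adaptively chosen, fully observed rewards. We give a polynomial-time algorithm with regret $\tilde O(H\sqrt{dK\log A})$ over $K$ episodes, where $d$ is the feature dimension, $H$ the effective horizon and $A$ the number of actions. We also prove a lower bound that matches up to logarithmic factors. The best earlier guarantee was $\tilde O(\sqrt{d^3H^3K}+\sqrt{dH^{9/2}K\log A})$. Our bound requires $K$ to exceed a polynomial of very high degree in $d$ and $H$, so it settles the leading term of the minimax regret and leaves the lower-order terms open. It also gives the optimal leading term for imitation learning from features alone.

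## 1 Introduction

Linear MDPs (Jin et al., 2020) are best understood for finite horizons and fixed rewards. There, He et al. (2023) and Agarwal et al. (2023) obtain regret $\tilde O(d\sqrt{H^3K})$, which is optimal when there are exponentially many actions. For adversarial rewards, efficient $\sqrt K$ regret is known under full information (Sherman et al., 2024; Cassel and Rosenberg, 2024) and under bandit feedback (Liu et al., 2026; Kulkarni et al., 2026), with bounds that grow at least as $d^{3/2}$. Sharp adversarial rates have recently been found for tabular MDPs (Li and Tsuchiya, 2026b; Zhang, 2026). For discounted linear MDPs, the first efficient $\sqrt K$ guarantee is due to Moulin, Neu and Viano (2025), henceforth MNV. Their bound
$$\tilde O\Big(\sqrt{d^3H^3K}+\sqrt{dH^{9/2}K\log A}\Big)$$
is the best we know of, and they ask how far its dependence on $d$ and $H$ can be reduced.

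We answer this question for large $K$: the minimax regret is
$$\tilde\Theta\Big(H\sqrt{dK\min\{d,\log A\}}\Big),$$
and it is attained in polynomial time. This removes the first term of their bound and divides the second by $H^{5/4}$. With polynomially many actions, the dependence on the dimension is only $\sqrt d$.

The usual least-squares analysis loses factors of $d$ through uniform convergence over value functions. We use uniform convergence only to build a coarse model. A second online learner, the *auditor*, estimates the error of this model from fresh episodes and cancels it by modifying the rewards. Disagreement between the auditor and the agent contributes a negative term to the regret, which absorbs the polynomial factors lost by the coarse model. A random perturbation of the cumulative reward then yields the optimal dependence on $H$.

## 2 Preliminaries

### 2.1 Online learning in linear MDPs

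The state space is countable, there are $A\ge2$ actions, and $z=(x,a)$ denotes a state-action pair. Let $H=1/(1-\gamma)$. Each episode starts from a state drawn from $\nu_0$ and ends after each step with probability $1-\gamma$. We regard the end of an episode as a move to a symbol $\bot$ at which all functions vanish. The operator $Pv(z)=\mathbb E[v(X')\mid z]$ therefore **includes the discount factor**, and $\|Pv\|_\infty\le\gamma\|v\|_\infty$.

The occupancy measure $\mu(\pi)$ of a stationary policy counts expected visits per episode and has total mass $H$. For every bounded function $v$ of the state,
$$\langle\mu(\pi),v-Pv\rangle=\langle\nu_0,v\rangle.\tag{1}$$

Before episode $k$, an adversary chooses a reward $r_k$ with values in $[0,1]$. It may use the whole history, but not the agent's random choices in episode $k$. The agent runs a stationary policy $\pi_k$ and observes the trajectory and the function $r_k$. The regret is
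$$\mathfrak R_K=\sup_{\pi^\star}\sum_{k=1}^K\langle\mu(\pi^\star)-\mu(\pi_k),r_k\rangle .$$

**Assumption 1.** There are known features $\varphi(z)\in\mathbb R^d$ with $\|\varphi\|\le B$ such that $Pv=\varphi^\top Mv$ and $r_k=\varphi^\top w_k$. Here $M$ is an unknown linear map with $\|Mv\|\le\|v\|_\infty$, $\|w_k\|\le1$, and $B\ge1$.

The bound on $M$ is the usual normalization of Jin et al. (2020). Other norm bounds reduce to these by rescaling $\varphi$, and $B$ will enter only logarithmically.

**Further notation.** $C$ is an absolute constant that may change between occurrences. We write $\pm t$ for a quantity of absolute value at most $t$.

### 2.2 Soft-optimal policies

For $\eta>0$, let $\operatorname{lse}(G)(x)=\eta^{-1}\log\big(A^{-1}\sum_ae^{\eta G(x,a)}\big)$. For a bounded reward $Y$, let $U[Y]$ be the fixed point of the contraction $U\mapsto\operatorname{lse}(Y+PU)$. Let $\pi[Y]\propto e^{\eta(Y+PU[Y])}$, with occupancy measure $\mu[Y]$. Every softmax policy $\pi\propto e^{\eta G}$ equals $\pi[Y]$ for its *implied reward* $Y=G-P\operatorname{lse}(G)$.

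Let $Q_y^\pi,V_y^\pi$ be the ordinary value functions of $\pi$ for the reward $y$. We use the seminorm $\|y\|_\pi=\langle\mu(\pi),(Q^\pi_y-V^\pi_y)^2\rangle^{1/2}$.

**Lemma 1.** *Let $\|y\|_\infty\le s$. Let $U,\pi,\mu$ correspond to $Y$ and $U',\pi',\mu'$ to $Y+y$, and put $\mathcal D=\mathcal D(Y,y)=\eta^{-1}\langle\mu,\log(\pi/\pi')\rangle$.*

- *(a) $|\log(\pi'/\pi)|\le2\eta Hs$, $\ \langle\nu_0,U'-U\rangle=\langle\mu,y\rangle+\mathcal D$, and $0\le\mathcal D\le\langle\mu'-\mu,y\rangle$.*
- *(b) $\|\mu'-\mu\|_1^2\le2H^3\eta\langle\mu'-\mu,y\rangle$. In particular, $\|\mu'-\mu\|_1\le2H^3\eta s$.*
- *(c) If $2\eta Hs\le1$, then $|\mathcal D-\frac\eta2\|y\|_\pi^2|\le C\eta^2H^5s^3$.*
- *(d) $\|y\|_\pi^2\le2Hs\langle\mu,|y|\rangle$.*

All lemmas are proved in Appendix A.

## 3 Algorithm

### 3.1 Overview

**Coarse planning.** The agent runs regularized value iteration in a least-squares model, on the reward $r_k$ plus a correction $p_k$. Poorly explored pairs receive a fixed optimistic value.

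**Bonus, then tax.** In a short first stage, $p_k$ is an exploration bonus. Afterwards, pairs that were rarely seen in this stage are charged a much smaller *tax*. The early bonus covers the comparator's later model errors on these pairs, and the tax covers the agent's. Accurate estimation is then needed only on a fixed, well-explored set.

**Auditing.** On that set, the auditor estimates the model error by weighted regression on temporal-difference errors. It runs an experts algorithm over the pairs seen in the first stage, and rewards the agent for moving toward the experts' mean feature.

**Perturbation.** In each episode, the policy is tilted by a fresh random linear reward.

### 3.2 Technical details

Given $K$ and a confidence level $\delta$, let $\kappa=K^{1/1250}$ and $R=\kappa^{25}$, so that $\sqrt K=R^{25}$. Set
$$\ell_0=\log\frac{10AK}{\delta},\qquad \eta=\sqrt{\ell_0/K},\qquad \alpha=R^{13}/\sqrt K,$$
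$$L=\lceil H\log K\rceil,\qquad K_1=\lceil K/\kappa^3\rceil,\qquad \tau=\lceil\kappa^{10}\sqrt K\rceil,\qquad n=\lceil R^{15}\rceil .$$

**Model estimation.** Only the first $L$ transitions $(Z_t,X'_t)$ of each episode are recorded, and $\mathcal T_k$ indexes those of episode $k$. Let
$$\Sigma_k=\kappa I+\sum_{j<k}\sum_{t\in\mathcal T_j}\varphi(Z_t)\varphi(Z_t)^\top.$$
An epoch starts at $k=1$, at $k=K_1+1$, and whenever $\det\Sigma_k$ exceeds twice its value at the start of the current epoch. If episode $k$ lies in the $i$th epoch, which starts at $k_i$, put
$$\widehat P_kv=\varphi^\top\Sigma_{k_i}^{-1}\sum_{j<k_i}\sum_{t\in\mathcal T_j}\varphi(Z_t)v(X'_t),\qquad \Lambda_k=\operatorname{round}(\Sigma_{k_i})+idI .$$
The rounding is entrywise to the nearest integer. It allows hard thresholds in the covering argument. Define
$$s_k=\|\varphi\|_{\Lambda_k^{-1}},\qquad \mathrm{CB}_k=\min\{1,\sqrt K s_k^2/\kappa\},\qquad \mathcal U_k=\{\mathrm{CB}_k=1\}.$$

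**Planner.** The routine $\mathrm{Plan}_k(G,\tilde r,\sigma)$ starts from $V^{(0)}=0$ and returns the pair $(Q^{(4L)},V^{(4L)})$ generated by
$$Q^{(i)}=\begin{cases}\tilde r+\widehat P_kV^{(i-1)}&\text{off }\mathcal U_k,\\ 3H\sigma&\text{on }\mathcal U_k,\end{cases}\qquad V^{(i)}=\operatorname{lse}(G+Q^{(i)})-\operatorname{lse}(G).$$

**Objects fixed after episode $K_1$.** A subscript $*$ stands for $K_1+1$. Define
$$\mathrm{tax}=\kappa^{-4}\mathrm{CB}_*,\qquad \mathcal C_0=\{s_*\le\kappa^7/\sqrt K\},\qquad \mathcal C=\{s_*\le\kappa^{24}/\sqrt K\},$$
and $\psi=\kappa^{-24}\sqrt K\,\Lambda_*^{-1/2}\varphi\,\mathbf 1_{\mathcal C}$, so that $\|\psi\|\le1$. Let $\mathcal Z_0$ contain every pair whose state was recorded in the first $K_1$ episodes.

Choose a distribution $\varpi$ on $\mathcal Z_0$ such that $D=\langle\varpi,\varphi\varphi^\top\rangle+\Lambda_*/K$ satisfies $\|\varphi\|^2_{D^{-1}}\le2d$ on $\mathcal Z_0$. Such an approximate G-optimal design exists (Kiefer and Wolfowitz, 1960) and can be computed in polynomial time (Khachiyan, 1996). The perturbation and its schedule are
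$$\chi^\xi=\sqrt K\,\mathbf 1_{\mathcal C_0}\varphi^\top D^{-1/2}\xi,\qquad a_k=\min\{1,(k-K_1-1)_+K^{-2/3}\}.$$

**Auditor.** Let $\mathcal S$ be the set of episodes $k$ such that $a_k=1$ and $k-\tau$ lies in the epoch of $k$. Off $\mathcal S$, the quantities $\bar V_k,c_k,m_k,q_k,\rho_k$ below are zero. For all $k$, let
$$b_k=\Big(K+\sum_{j<k}(\psi^\top c_j)^2\Big)^{1/2}.$$
Write $\psi_t=\psi(Z_t)$. Before an episode $k\in\mathcal S$, compute
$$\hat\lambda_k=\frac1n\sum_{j=k-n}^{k-1}\sum_{t\in\mathcal T_j}\psi_t,\qquad \hat S_k=\frac1n\sum_{j=k-n}^{k-1}\sum_{t\in\mathcal T_j}\frac{\psi_t\psi_t^\top}{b_j(Z_t)},\qquad \Omega_k=\hat S_k+\frac{\hat\lambda_k\hat\lambda_k^\top}{H\sqrt K}+\frac{I}{R^5\sqrt K}.$$
The experts are the pairs $(z,\iota)$ with $z\in\mathcal Z_0$ and $\iota\in\{2^{-i}\eta:0\le i\le\log_2K\}$. Their weights are $\omega_k(z,\iota)=\prod_{j<k}(1+\iota\rho_j(z))$. Put
$$u_k=\frac{\sum_{z,\iota}\iota\,\omega_k(z,\iota)\psi(z)}{\sum_{z,\iota}\iota\,\omega_k(z,\iota)},\qquad m_k=Hu_k-\hat\lambda_k,\qquad q_k=\frac{\|\psi\|^2_{\Omega_k^{-1}}}{R^3K}.$$
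After the episode, let $\bar V_k=\tau^{-1}\sum_{j=k-\tau}^{k-1}V_j$, with $V_j$ from Algorithm 1, and compute
$$e_t=\mathbf 1_{\mathcal C}(Z_t)\big(\bar V_k(X_t')-\widehat P_k\bar V_k(Z_t)\big),\qquad g_k=\sum_{t\in\mathcal T_k}\frac{\psi_te_t}{b_k(Z_t)},\qquad \zeta_k=\sum_{t\in\mathcal T_k}e_t,$$
$$c_k=\Omega_k^{-1}\Big(g_k+\frac{\zeta_k\hat\lambda_k}{H\sqrt K}\Big),\qquad \rho_k=(\psi-u_k)^\top(c_k-\alpha m_k).$$
In every episode, the auditor's reward correction is
$$f_k=\alpha\psi^\top m_k+q_k+5\sqrt{\ell_0}\,(b_k-b_{k-1}).$$

**Algorithm 1.** Set $G_1=0$. For $k=1,\dots,K$:

1. Draw $\xi$ uniformly from $[-1,1]^d$ and compute $(T_k^\xi,W_k^\xi)=\mathrm{Plan}_k(G_k,a_k\chi^\xi,a_k\kappa^8\sqrt K)$. Both outputs are zero if $a_k=0$.
2. Run the policy $\pi_k=\pi_k^\xi\propto\exp(\eta(G_k+T_k^\xi))$ and observe $r_k$.
3. Set $p_k=\mathrm{CB}_k$ if $k\le K_1$, and $p_k=f_k-\mathrm{tax}$ otherwise.
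4. Compute $(Q_k,V_k)=\mathrm{Plan}_k(G_k,r_k+p_k,1)$ and set $G_{k+1}=G_k+Q_k$.
5. Update the auditor and the model.

If ever $\|c_k\|>R^6$, the agent plays uniformly from then on. Lemma 5 shows that this is unlikely.

### 3.3 Discussion

**Computational and storage complexity.** Each policy is described by $\tilde O(d^3)$ numbers, the planner evaluates its iterates only at recorded states, and there are at most $AK$ experts. The running time is polynomial in $d,H,A,K$.

**Relation with existing algorithms.** The treatment of $\mathcal U_k$ descends from R-max (Brafman and Tennenholtz, 2002) through Cassel and Rosenberg (2024) and MNV. We also take from MNV the covering of values as differences of log-sum-exp functions. Regularized value iteration is mirror descent over occupancy measures (Neu et al., 2017), a view that Li and Tsuchiya (2026a) use to sharpen the horizon dependence of policy optimization. The perturbation follows Kalai and Vempala (2005).

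The experts algorithm is Prod with multiple learning rates (Gaillard et al., 2014; Koolen and van Erven, 2015). Paying for the comparator's estimation variance with a bonus follows Luo et al. (2021). Correcting a model by temporal-difference errors is the idea behind doubly robust evaluation (Jiang and Li, 2016), and Kulkarni et al. (2026) also evaluate earlier value functions on later episodes. To our knowledge, the coupling through $m_k$, the regression weights $1/b_k$, and the bonus-then-tax schedule are new.

## 4 Main Result and Analysis

**Theorem 2.** *There are absolute constants $C_0,C$ such that the following holds under Assumption 1. Let $\ell=\log(ABK/\delta)$ and suppose that*
$$K^{1/1250}\ge C_0\,d^2H^4\ell^2.\tag{2}$$
*Then, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R_K\le CH\sqrt{dK\log K\,\log(AK/\delta)} .$$

Since $\mathfrak R_K\le HK$, the bound holds for every $K$ after adding a polynomial in $d,H,\ell$. When (2) fails, one should run the algorithm of MNV instead.

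**Corollary 3.** *The following hold up to additive terms polynomial in $d$, $H$ and the logarithms.*

- *(a) Regret $\tilde O(H\sqrt{dK\min\{d,\log A\}})$ is achievable in polynomial time.*
- *(b) For a fixed reward, $\tilde O(dH^2\varepsilon^{-2}\log A)$ episodes suffice to output a stationary policy with expected suboptimality $\varepsilon$.*
- *(c) In time-inhomogeneous linear MDPs with finite horizon $H$, a fixed initial distribution and adversarial full-information rewards, regret $\tilde O(\sqrt{dH^3K\log A})$ is achievable in polynomial time.*

The rate in (a) is optimal even for a fixed, known reward.

**Theorem 4.** *Let $d\ge4$, $A\ge2$, $\gamma\ge1/2$ and $K\ge d^2$. Every algorithm has $\mathbb E\,\mathfrak R_K\ge C^{-1}H\sqrt{dK\min\{d,\log A\}}$ on some linear MDP with a fixed, known reward and $B\le2\sqrt d$.*

Corollary 3 and Theorem 4 are proved in Appendix B. The rest of this section proves Theorem 2. We use (2) without comment to absorb lower-order factors into powers of $\kappa$.

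### 4.1 Controlling the coarse model

Let $\mathcal J$ be the set of episodes $k<K$ that end an epoch. We attach a fictitious episode $K+1$ to the last epoch. The implied rewards of the untilted and tilted policies are
$$Y_k=G_k-P\operatorname{lse}(G_k),\qquad Y_k^\xi=Y_k+T_k^\xi-PW_k^\xi .$$
Thus $\pi^\xi_k=\pi[Y_k^\xi]$. Define the increments
$$y_k=Y_{k+1}-Y_k,\qquad y_k^\xi=Y^\xi_{k+1}-Y^\xi_k,\qquad V_k^\xi=V_k+W^\xi_{k+1}-W^\xi_k=U[Y^\xi_{k+1}]-U[Y^\xi_k].$$
Let $\mu_k^\xi=\mu(\pi_k^\xi)$ and $\mu_k=\mathbb E_\xi\mu_k^\xi$.

Write $(P-\widehat P_k)\bar V_k=\varphi^\top\bar\theta_k$, where $\bar\theta_k$ is $M\bar V_k$ minus its least-squares estimate. The auditor's target is $\vartheta_k=\kappa^{24}K^{-1/2}\Lambda_*^{1/2}\bar\theta_k$, which satisfies $\psi^\top\vartheta_k=\mathbf 1_{\mathcal C}(P-\widehat P_k)\bar V_k$. The error left after correction is $h_k=\psi^\top\vartheta_k-f_k$.

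**Lemma 5.** *With probability at least $1-3\delta/10$, the following hold for all $k$ and all $\xi\in[-1,1]^d$.*

- *(a) $|V_k|\le3H$, $|y_k|\le6H$, $|T_k^\xi|,|W_k^\xi|\le3H\kappa^8\sqrt K$, $\|c_k\|\le R^6$ and $|f_k|\le R^{-11}$. If $k\notin\mathcal J$, then $|V_k^\xi|\le6H$, $|y_k^\xi|\le12H$ and $\|\mu^\xi_{k+1}-\mu^\xi_k\|_1\le\kappa/\sqrt K$.*
- *(b) If $v$ is any $V_j$, $V_j^\xi$ or $W_j^\xi$, then $|(P-\widehat P_k)v|\le\frac{\kappa}{10H}(\|v\|_\infty+1)s_k$. Also, $\|\vartheta_k\|\le R/\sqrt K$.*
- *(c) On $\mathcal U_k$ we have $y_k\ge3$. Off $\mathcal U_k$,*
$$y_k=r_k+p_k-(P-\widehat P_k)V_k\pm1/K,$$
$$y_k^\xi=r_k+p_k+(a_{k+1}-a_k)\chi^\xi-(P-\widehat P_k)V^\xi_k\pm3/K\qquad(k\notin\mathcal J).$$
- *(d) $-K^{0.26}\le Y_k^\xi-Y_k-a_k\chi^\xi\le K^{0.26}+\kappa^9\sqrt K\,\mathbf 1_{\mathcal U_k}$. If $k\in\mathcal J$, then $V_k^\xi\le K^{0.3}$.*
- *(e) $\sum_k\langle\mu_k,\mathrm{CB}_k\rangle\le\sqrt K/H$.*
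- *(f) If $F=\chi^\xi$ or $F=\sum_kh_k$, then every occupancy measure $\mu$ satisfies*
$$\langle\mu,F\rangle\le H\max_{\mathcal Z_0}F+\kappa^5(\|F\|_\infty+1)\big(\langle\mu,\mathrm{tax}\rangle+K^{-1/2}\big).$$

Lemmas 6–9 hold on the intersection of this event with four others, each failing with probability at most $\delta/10$. None of the events depends on the comparator.

### 4.2 Decomposing the regret

Fix a comparator with occupancy measure $\mu^\star$. Let
$$\Delta_k=\mathbf 1_{\mathcal C_0}(P-\widehat P_k)(V_k-\bar V_k),\qquad \Delta^\xi_k=\mathbf 1_{\mathcal C_0}(P-\widehat P_k)(V^\xi_k-\bar V_k).$$
The three main terms are
$$\texttt{stability}=\sum_{k\notin\mathcal J}\mathbb E_\xi\mathcal D(Y_k^\xi,y_k^\xi),\qquad \texttt{audit}=\sum_k\langle\mu^\star-\mu_k,h_k\rangle,$$
$$\texttt{lag}=\sum_{k\in\mathcal S}\langle\mu^\star,\Delta_k\rangle-\sum_{k\in\mathcal S\setminus\mathcal J}\mathbb E_\xi\langle\mu_k^\xi,\Delta_k^\xi\rangle .$$
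Errors will be charged to two nonnegative quantities:
$$\mathcal B=\sum_{k>K_1}\langle\mu^\star+\mu_k,\mathrm{tax}\rangle,\qquad \mathcal M=\sum_{k\in\mathcal S}\|m_k\|^2 .$$

**Lemma 6.** $\ \sum_k\langle\mu^\star-\mu_k,r_k\rangle\le\texttt{stability}+\texttt{audit}+\texttt{lag}-\mathcal B/2+CH\sqrt{dK\ell_0}$.

### 4.3 Controlling the stability of the policies

Averaging over the perturbation makes the occupancy measure insensitive to any single reward function.

**Lemma 7.** $\ \texttt{stability}\le CH\sqrt{dK}+2\mathcal B/\kappa$.

### 4.4 Regret analysis of the auditor

The next lemma produces the leading term, together with a negative term that measures the auditor's disagreement with the agent.

**Lemma 8.** $\ \texttt{audit}\le CH\sqrt{dK\ell_0\log K}-\alpha\mathcal M/4+\mathcal B/\kappa$.

### 4.5 Controlling the bias due to the averaged values

The auditor examines $\bar V_k$ in place of $V_k^\xi$. The difference nearly telescopes, so it matters only when the occupancy measures move. The auditor moves slowly, so any such movement increases $\mathcal M$ or $\mathcal B$.

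**Lemma 9.** $\ \texttt{lag}\le CH\sqrt K+\alpha\mathcal M/4+\mathcal B/\kappa$.

### 4.6 Putting everything together

Add Lemmas 6–9. The terms in $\mathcal M$ cancel, and $\mathcal B$ has coefficient $4/\kappa-1/2<0$. Since $r_k$ is chosen before the perturbation of episode $k$, Azuma's inequality gives $\sum_k\langle\mu_k-\mu(\pi_k),r_k\rangle\le CH\sqrt{K\ell_0}$ with probability at least $1-\delta/10$. A union bound proves Theorem 2. ∎

## 5 Application: Imitation Learning from Features Alone

### 5.1 Setting

In this problem, introduced by MNV, the reward $r_{\rm true}=\varphi_r^\top w_{\rm true}$ is never observed. Here $\varphi_r$ consists of some coordinates of the features (before any rescaling), and $\|\varphi_r\|\le1$. The vector $w_{\rm true}$ lies in a known compact convex set $\mathcal W$, whose elements have norm at most $W_{\max}$ and define rewards in $[0,1]$.

The learner can interact with the MDP. It also receives $\tau_E$ independent vectors $\varphi_r(Z)$ with $Z\sim\mu(\pi_E)/H$, where $\pi_E$ is an expert policy. Let $\hat\lambda_E$ be their mean.

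### 5.2 Algorithm and sample complexity guarantees

We use the reduction of MNV. Run Algorithm 1 with $\delta=1/K$ on the rewards $r_k=\varphi_r^\top w_k$, where $w_1\in\mathcal W$,
$$w_{k+1}=\Pi_{\mathcal W}\Big(w_k-\tfrac{W_{\max}}{\sqrt K}\big(\varphi_r(\tilde Z_k)-\hat\lambda_E\big)\Big),$$
and $\tilde Z_k$ is the last pair of episode $k$. Output $\pi^{\rm out}=\pi_k$ for a uniformly random $k$.

**Theorem 10.** *If (2) holds, then*
$$\mathbb E\langle\mu(\pi_E)-\mu(\pi^{\rm out}),r_{\rm true}\rangle\le CH\sqrt{\frac{d\log K\log(AK)}{K}}+\frac{4HW_{\max}}{\sqrt K}+\frac{2HW_{\max}}{\sqrt{\tau_E}}.$$

*Proof.* The cumulative suboptimality is at most
$$\mathfrak R_K+\sum_k\langle\mu(\pi_k)-\mu(\pi_E),\varphi_r\rangle^\top(w_k-w_{\rm true}).$$
Theorem 2 bounds the first term. Given the past and $\pi_k$, the pair $\tilde Z_k$ has law $\mu(\pi_k)/H$. Projected gradient descent (Zinkevich, 2003) gives $\sum_k(\varphi_r(\tilde Z_k)-\hat\lambda_E)^\top(w_k-w_{\rm true})\le4W_{\max}\sqrt K$. Finally, $\mathbb E\|\hat\lambda_E-\mathbb E\hat\lambda_E\|\le\tau_E^{-1/2}$. ∎

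For small $\varepsilon$ and $W_{\max}\le\sqrt d$, it follows that $K=\tilde O(dH^2\varepsilon^{-2}\log A)$ episodes and $\tau_E=O(W_{\max}^2H^2\varepsilon^{-2})$ expert samples suffice. MNV need $\tilde O(d^3H^{9/2}\varepsilon^{-2}\log A)$ episodes. They prove the lower bounds $K=\Omega(dH^2\varepsilon^{-2})$ and $\tau_E=\Omega(W_{\max}^2H^2\varepsilon^{-2})$, and Theorem 10 matches both up to logarithmic factors.

## 6 Concluding remarks

**On the number of episodes.** We did not optimize the exponent in (2), and the algorithm is not practical as stated. Obtaining the same rate with a low-degree additive term remains open.

**On the protocol.** The policies of MNV are determined by the history, whereas ours also use a private draw. The adversary may know the distribution of $\pi_k$ but not its realization. We also rely on the initial states being identically distributed, so Corollary 3(c) does not cover adversarial initial states.

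## Appendix A. Proofs of the lemmas

We write $\mathbb E_k$ for expectation given $r_k$ and the history before episode $k$. The perturbation of episode $k$ is not conditioned on. Besides Azuma's inequality, we use two standard facts, each valid with probability at least $1-\delta'$.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\varphi_t$ be predictable, let $\epsilon_t$ be conditionally $\varsigma$-sub-Gaussian, and let $\Sigma=\kappa I+\sum\varphi_t\varphi_t^\top$. Then, at all times,
$$\Big\|\sum\varphi_t\epsilon_t\Big\|^2_{\Sigma^{-1}}\le\varsigma^2\big(\log\det(\Sigma/\kappa)+2\log(1/\delta')\big).$$

**(F2)** (From Freedman's inequality.) For adapted $X_k\in[0,x]$, each of $\sum X_k$ and $\sum\mathbb E_kX_k$ is at most twice the other plus $Cx\log(2/\delta')$.

We also record some deterministic consequences of the definitions. There are at most $E=Cd\ell$ epochs. Rounding changes a matrix by at most $d/2$ in operator norm. Hence $\Lambda_k$ is nondecreasing and $\Sigma_{k_i}\preceq\Lambda_k\preceq2\Sigma_{k_i}$. In particular, $s_k$, $\mathrm{CB}_k$ and $\mathcal U_k$ are nonincreasing. The determinant rule gives $\Sigma_k\preceq2\Sigma_{k_i}\preceq2\Lambda_k$.

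For $k>K_1$, the sets $\mathcal C$ and $\mathcal U_k$ are disjoint, and
$$\mathrm{tax}\ge\frac{\kappa^9}{\sqrt K}\ \text{ off }\mathcal C_0,\qquad \mathrm{tax}\ge\frac{\kappa^{43}}{\sqrt K}\ \text{ off }\mathcal C,\qquad \kappa s_k\le\frac{\mathrm{tax}}\kappa\ \text{ off }\mathcal C_0\cup\mathcal U_k.\tag{3}$$
For the last inequality, use $\mathrm{tax}\ge\kappa^2s_*$ if $\mathrm{CB}_*<1$, and $s_k<\kappa^{1/2}K^{-1/4}$ otherwise. On $\mathcal C$ we have $\mathrm{tax}\le\kappa^{43}/\sqrt K$.

Since $r_k\in[0,1]$, we have $\|w_k\|^2_{\Lambda_*}\le2(\kappa+K_1L)\le K$, and hence $\|w_k\|_D^2\le2$. Since $D\succeq\Lambda_*/K$, we have $|\chi^\xi|\le\kappa^8\sqrt K$ for $\xi\in[-1,1]^d$. At most $2K^{2/3}$ episodes after $K_1$ lie outside $\mathcal S$. Finally, the occupancy measure $\mu_k^L$ of the recorded steps satisfies $\mu_k^L\le\mu_k$ and $\|\mu_k-\mu_k^L\|_1\le H/K$.

### A.1 Proof of Lemma 1 (soft-optimal policies)

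**(a)** Let $V=U'-U$ and $Q=y+PV$. Since $\|V\|_\infty\le\|Q\|_\infty\le s+\gamma\|V\|_\infty$, both functions are bounded by $Hs$. Also, $\log(\pi'/\pi)=\eta(Q-V)$. By (1), every occupancy measure $\tilde\mu$ satisfies
$$\langle\tilde\mu,y\rangle=\langle\nu_0,V\rangle+\eta^{-1}\langle\tilde\mu,\log(\pi'/\pi)\rangle.$$
Take $\tilde\mu=\mu$ and $\tilde\mu=\mu'$, and use the nonnegativity of relative entropy.

**(b)** The performance difference identity, applied to rewards in $[-1,1]$, gives $\|\mu'-\mu\|_1\le H\langle\mu,\|\pi'-\pi\|_1\rangle$. By the Pinsker and Cauchy–Schwarz inequalities, this is at most $H\sqrt{2H\eta\mathcal D}$. Now use (a).

**(c)** Expanding $\sum_a\pi e^{\eta(Q-V)}=1$ at each state gives
$$\sum_a\pi\,(V-Q)=\frac\eta2\sum_a\pi\,(Q-V)^2\pm C\eta^2H^3s^3 .$$
Thus $V$ solves the Bellman equation of $\pi$ up to $C\eta H^2s^2$. It follows that $V,Q$ are within $C\eta H^3s^2$ of $V_y^\pi,Q_y^\pi$, so $(Q-V)^2=(Q_y^\pi-V_y^\pi)^2\pm C\eta H^4s^3$. Integrate the display against $\mu$.

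**(d)** Now let $Q=Q_y^\pi$ and $V=V_y^\pi$. By (1), $\langle\mu,V^2\rangle\ge\langle\mu,PV^2\rangle\ge\langle\mu,(PV)^2\rangle$. Hence $\|y\|_\pi^2=\langle\mu,Q^2-V^2\rangle\le\langle\mu,y(Q+PV)\rangle$. ∎

### A.2 Proof of Lemma 5 (coarse model)

**A function class.** A *block* is specified by two positive definite integer matrices $\Lambda,\Lambda'$ and some real parameters. Compare $\|\varphi\|_{\Lambda^{-1}}$ with the threshold defining $\mathcal U_k$, and $\|\varphi\|_{\Lambda'^{-1}}$ with those defining $\mathcal U_k,\mathcal C_0,\mathcal C$. This splits the pairs into at most eight cells. On each cell, the block has the form
$$t_0+\varphi^\top w+\varphi^\top N_0\varphi+\sqrt{t_1+\varphi^\top N_1\varphi}-\sqrt{t_2+\varphi^\top N_2\varphi},$$
with $t_1,t_2\ge0$ and $N_1,N_2\succeq0$. All entries of all parameters are bounded by $(BK)^{10}$.

Let $\mathcal V$ contain the functions $\operatorname{lse}(G)-\operatorname{lse}(G')$ and $\max_aG(\cdot,a)_+$, where $G,G'$ are sums of at most $E+1$ blocks. The integer matrices range over a finite set, and blocks are $\frac12$-Hölder in the other parameters with constant polynomial in $BK$. So $\mathcal V$ has a $K^{-2}$-net in supremum norm of log-cardinality at most $CEd^2\ell\le Cd^3\ell^2$.

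We have $(P-\widehat P_k)v=\varphi^\top\theta$, where
$$\theta=\Sigma_{k_i}^{-1}\Big(\kappa Mv-\sum_t\varphi(Z_t)\big(v(X'_t)-Pv(Z_t)\big)\Big).$$
Apply (F1) to each element $v'$ of the net, with $\varsigma=\|v'\|_\infty$. In the $\Sigma_{k_i}$-norm, discretization contributes at most $2K^{-2}\sqrt{KL}$ and the ridge term at most $\sqrt\kappa\|v\|_\infty$. Put $\beta=\kappa/(10H)$. With probability at least $1-\delta/10$,
$$\|\theta\|_{\Lambda_k}\le\beta(\|v\|_\infty+1/K)\qquad\text{for all }k\text{ and }v\in\mathcal V.\tag{4}$$
Off $\mathcal U_k$ we have $\beta s_k\le1/(4H)$, so there
$$|\widehat P_kv|\le\Big(1-\frac3{4H}\Big)\|v\|_\infty+\frac1{4HK}.\tag{5}$$
Whether the model $\widehat P_k$ satisfies (4) is determined before episode $k$. We stop all later martingales at the first violation, so the bounds below may be used inside conditional expectations.

**The planner.** Suppose that $G$ is a sum of at most $E$ blocks, the iterates $Q^{(i)}$ are blocks, $|\tilde r|\le2\sigma$, and $1/K\le\sigma\le\kappa^8\sqrt K$. By (5) and induction, $\|V^{(i)}\|_\infty\le\|Q^{(i)}\|_\infty\le3H\sigma$.

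The differences $V^{(i)}-V^{(i-1)}$ belong to $\mathcal V$. Their norms $x_i$ satisfy $x_1\le K$ and $x_{i+1}\le(1-\frac3{4H})x_i+\frac1{4HK}$. Applying (5) once more, the output obeys
$$Q=\tilde r+\widehat P_kV\pm1/K\quad\text{off }\mathcal U_k.\tag{6}$$

**Parts (a)–(c).** We use induction over episodes and planner iterations. If $|V_j|\le3H$ for $j<k$, then (5) gives $|e_t|\le6H$. Since $\|\Omega_k^{-1}\|\le R^5\sqrt K$ and $\|\hat\lambda_k\|\le L$, we get $\|c_k\|\le12L^2R^5\le R^6$. Moreover,
$$\|m_k\|\le2L,\qquad q_k\le R^2/\sqrt K,\qquad 0\le b_k-b_{k-1}\le R^{12}/\sqrt K .$$
So $|f_k|\le R^{-11}$ and $|r_k+p_k|\le2$.

Each planner iterate is a block with matrices $\Lambda_k,\Lambda_*$ (take $\Lambda'=\Lambda_k$ in the first stage). Its regression coefficient has norm at most $3H\sigma KLB$, and the other parameters are also within the allowed range. A sum of consecutive $Q_j$ from one epoch is a single block, because the terms $b_j-b_{j-1}$ telescope. This closes the induction.

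We obtain the bounds on $V_k,T_k^\xi,W_k^\xi$ and on $y_k=Q_k-PV_k$. On $\mathcal U_k$ we have $y_k\ge3H(1-\gamma)=3$. Part (b) follows from (4) and $\Lambda_*\preceq\Lambda_k$. The identities in (c) follow from (6).

Let $k\notin\mathcal J$ and $Q_k^\xi=Q_k+T_{k+1}^\xi-T_k^\xi$. Then $\|V_k^\xi\|_\infty\le\|Q_k^\xi\|_\infty$ and $y_k^\xi=Q_k^\xi-PV_k^\xi$. Note that $(a_{k+1}-a_k)\kappa^8\sqrt K\le1$. So $|Q_k^\xi|\le6H$ on $\mathcal U_k$. Elsewhere, (5) and (6) give $|Q_k^\xi|\le4+(1-\frac3{4H})\|Q_k^\xi\|_\infty$. Therefore $\|Q^\xi_k\|_\infty\le6H$. Lemma 1(b) gives the last claim of (a).

**Part (d).** Off $\mathcal U_k$,
$$T_k^\xi-PW_k^\xi-a_k\chi^\xi=(\widehat P_k-P)W_k^\xi\pm1/K,$$
which is at most $\kappa^{10}K^{1/4}\le K^{0.26}$ in absolute value. On $\mathcal U_k$, the left side equals $3Ha_k\kappa^8\sqrt K-PW_k^\xi\in[0,\kappa^9\sqrt K]$.

Let $k\in\mathcal J$. The upper bound at $k+1$ and the lower bound at $k$ give $y_k^\xi\le3K^{0.26}$ off $\mathcal U_{k+1}$. On $\mathcal U_{k+1}\subseteq\mathcal U_k$ we have $Q_k^\xi\le6H$. Since $\sup V_k^\xi\le\sup Q_k^\xi$, the number $x=(\sup Q_k^\xi)_+$ satisfies $x\le\max\{6H,3K^{0.26}+\gamma x\}$. Hence $x\le K^{0.3}$.

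**Part (e).** Using $\Sigma_k\preceq2\Lambda_k$ and $\det(I+N)\ge1+\operatorname{tr}N$ for $N\succeq0$,
$$\sum_{t\in\mathcal T_k}\min\{1,s_k(Z_t)^2\}\le2L\min\Big\{1,\sum_{t\in\mathcal T_k}\|\varphi(Z_t)\|^2_{\Sigma_k^{-1}}\Big\}\le4L\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$
By (F2), $\sum_k\langle\mu_k,\min\{1,s_k^2\}\rangle\le CLd\ell$ with probability at least $1-\delta/10$. Multiply by $\sqrt K/\kappa$.

**Part (f).** Apply Hoeffding's inequality on the net. With probability at least $1-\delta/10$, the mean of each $v\in\mathcal V$ over the first $K_1$ initial states is within $\beta(\|v\|_\infty+1)/\sqrt{K_1}$ of $\langle\nu_0,v\rangle$.

The function $F-\max_{\mathcal Z_0}F$ is a block, so $v=\max_a(F(\cdot,a)-\max_{\mathcal Z_0}F)_+$ lies in $\mathcal V$. It satisfies $\|v\|_\infty\le2\|F\|_\infty$ and vanishes at all states recorded in the first stage. Therefore $\langle\nu_0,v\rangle\le\beta(\|v\|_\infty+1)/\sqrt{K_1}$ and $\widehat P_*v=0$. By (4),
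$$Pv\le\beta(\|v\|_\infty+1)\min\{1,s_*\}\le\beta(\|v\|_\infty+1)\big(\mathrm{CB}_*+\kappa/\sqrt K\big).$$
By (1), $\langle\mu,F\rangle\le H\max_{\mathcal Z_0}F+\langle\nu_0,v\rangle+\langle\mu,Pv\rangle$, and the claim follows. ∎

### A.3 Proof of Lemma 6 (decomposition)

Identity (1) and the inequality $G-\operatorname{lse}(G)\le\eta^{-1}\log A$ give
$$\langle\mu^\star,Y^\xi_{K+1}\rangle\le\frac{H\log A}\eta+\sum_k\langle\nu_0,V_k^\xi\rangle .$$
For $k\notin\mathcal J$, use Lemma 1(a). For $k\in\mathcal J$, use Lemma 5(d) and $r_k\ge0$. Lemma 5(d) also gives $\mathbb E_\xi Y_{K+1}^\xi\ge\sum_ky_k-K^{0.26}$. Hence
$$\sum_k\langle\mu^\star-\mu_k,r_k\rangle\le\texttt{stability}+CH\sqrt{K\ell_0}+\sum_k\langle\mu^\star,r_k-y_k\rangle+\sum_{k\notin\mathcal J}\mathbb E_\xi\langle\mu_k^\xi,y_k^\xi-r_k\rangle .$$
We bound the last two sums.

**Episodes $k\le K_1$.** Here $y_k^\xi=y_k$. Off $\mathcal U_k$, the AM–GM inequality gives $\kappa s_k+1/K\le\mathrm{CB}_k/2+\kappa^3/\sqrt K$. By Lemma 5(a)–(c), everywhere
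$$\tfrac12\mathrm{CB}_k-\kappa^3/\sqrt K\le y_k-r_k\le6H\,\mathrm{CB}_k+\kappa^3/\sqrt K .$$
By Lemma 5(e) and $\mathrm{CB}_k\ge\mathrm{CB}_*$, these episodes contribute at most $CH\sqrt K-\frac{\kappa K}2\langle\mu^\star,\mathrm{tax}\rangle$.

**Episodes $k>K_1$.** Off $\mathcal U_k$, (3) gives
$$(P-\widehat P_k)V_k=\psi^\top\vartheta_k+\Delta_k\pm2\,\mathrm{tax}/\kappa.$$
The same holds with $V_k^\xi,\Delta_k^\xi$ when $k\notin\mathcal J$. By Lemma 5(a) and (c), everywhere
$$r_k-y_k\le h_k+\Delta_k+(1+2/\kappa)\,\mathrm{tax}+1/K,$$
$$y_k^\xi-r_k\le-h_k-\Delta_k^\xi-(1-2/\kappa)\,\mathrm{tax}+(a_{k+1}-a_k)\chi^\xi+13H\mathbf 1_{\mathcal U_k}+3/K\qquad(k\notin\mathcal J).$$
We collect the terms as follows.

- Restoring the terms in $h_k$ and $\mathrm{tax}$ for $k\in\mathcal J$ costs at most $CHE$. The $h_k$ terms then equal $\texttt{audit}$.
- The $\Delta$ terms with $k\in\mathcal S$ equal $\texttt{lag}$. The others total at most $CK^{2/3}H\kappa^8/\sqrt K\le\sqrt K$.
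- The $\mathcal U_k$ terms total at most $13\sqrt K$, by Lemma 5(e).
- The tax terms, including the one from the first stage, total at most $-3\mathcal B/4$.
- On $\mathcal Z_0$, $\chi^\xi$ is sub-Gaussian with variance proxy $2dK$, so $\mathbb E_\xi\max_{\mathcal Z_0}\chi^\xi\le2\sqrt{dK\ell_0}$. The increments of $a_k$ are at most $K^{-2/3}$ and sum to one. By Lemma 5(f), the $\chi^\xi$ terms total at most $2H\sqrt{dK\ell_0}+\mathcal B/4+\sqrt K$. ∎

### A.4 Proof of Lemma 7 (stability)

For $k\notin\mathcal J$, Lemmas 1(a) and 5(a) give $\mathcal D(Y_k^\xi,y_k^\xi)\le\kappa^2/\sqrt K$. At most $2K/\kappa^3$ episodes lie outside $\mathcal S$, so they contribute at most $\sqrt K$.

Let $k\in\mathcal S\setminus\mathcal J$. By Lemma 5(a)–(c),
$$|y_k^\xi-r_k|\le R^{-10}\quad\text{on }\mathcal C.\tag{7}$$
Write $r=r_k\mathbf 1_{\mathcal C_0}$, $\pi=\pi_k^\xi$ and $t=\langle\mu_k^\xi,\mathrm{tax}\rangle$. Then $|y_k^\xi-r|\le12H\mathbf 1_{\mathcal C_0^c}+R^{-10}$. Lemma 1(c), (d) and (3) give
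$$\mathcal D(Y_k^\xi,y_k^\xi)\le\eta\|r\|_\pi^2+\eta\|y_k^\xi-r\|_\pi^2+K^{-1/2}\le\eta\|r\|_\pi^2+t/\kappa+2K^{-1/2}.$$
Let $s=K^{0.45}$. Applying Lemma 1(a) and (c) to the increment $sr$,
$$\eta\|r\|_\pi^2\le\frac2s\big\langle\mu[Y_k^\xi+sr]-\mu[Y_k^\xi],r\big\rangle+K^{-1/2}.\tag{8}$$

We next replace $Y_k^\xi$ by $Y_k+\chi^\xi$ in (8). Let $y\in\{0,sr\}$. By Lemma 1(a), the likelihood ratio of $\pi[Y_k^\xi+y]$ to $\pi$ over $L$ steps is at most $e^{2\eta HsL}\le2$. So $\mu[Y_k^\xi+y](\mathcal U_k)\le2\kappa^4t+H/K$. Lemmas 1(b) and 5(d) now give
$$\big\|\mu[Y_k^\xi+y]-\mu[Y_k+\chi^\xi+y]\big\|_1^2\le2H^3\eta\Big(2HK^{0.26}+\kappa^9\sqrt K\,\mu[Y_k^\xi+y](\mathcal U_k)\Big)\le K^{-0.2}+\kappa^{14}t .$$
The replacement therefore costs at most $\frac4s(K^{-0.1}+\kappa^7\sqrt t)\le t/\kappa+K^{-1/2}$.

Finally, $\chi^\xi+sr=\chi^{\xi+sv}$ for $v=D^{1/2}w_k/\sqrt K$, and $\|v\|_1\le\sqrt{2d/K}$. The function $F(\xi)=\langle\mu[Y_k+\chi^\xi],r\rangle$ maps $\mathbb R^d$ into $[0,H]$. Shifting the uniform law on the cube by $sv$ moves it by at most $s\|v\|_1/2$ in total variation. Hence
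$$\frac2s\,\mathbb E_\xi[F(\xi+sv)-F(\xi)]\le H\sqrt{2d/K}.$$
Sum over $k$. ∎

### A.5 Proof of Lemma 8 (auditor)

Let $\lambda_k=\langle\mu_k,\psi\rangle$ and $\Xi=H\sqrt{dK\log K}$.

**Step 1: the window estimates.** Let $k\in\mathcal S$. Let $\mu$ be $\mu_k$ or $\mu_k^L$, or $\mu_{k+1}$ if $k\notin\mathcal J$. With probability at least $1-\delta/10$, for all such $k$ and $\mu$,
$$\|\langle\mu,\psi\rangle-\hat\lambda_k\|\le R^{-7},\qquad \|\langle\mu,\psi\psi^\top/b_k\rangle-\hat S_k\|\le R^{-7}/\sqrt K .\tag{9}$$
Indeed, apply Azuma's inequality entrywise. Then $\hat\lambda_k$ and $\sqrt K\hat S_k$ are within $CdL\sqrt{\ell/n}\le R^{-7}/2$ of the averages of their conditional means. For $k-n\le j<k$, Lemma 5(a) gives $\|\mu_j^L-\mu\|_1\le(n+2)\kappa/\sqrt K\le R^{-9}$. Also, $\sqrt K|1/b_j-1/b_k|\le nR^{12}/K$. These bounds prove (9). In particular,
$$\langle\mu,\psi\psi^\top/b_k\rangle\preceq\Omega_k.\tag{10}$$

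**Step 2: total variance.** This step adapts the argument of Azar et al. (2013). Let $\pi_j^\circ\propto e^{\eta G_j}$ and $k\in\mathcal S$. We have $y_j\le4+6H\mathbf 1_{\mathcal U_j}$ and $\log(\pi_k^\xi/\pi_k^\circ)\le6\eta H\kappa^8\sqrt K$. So, for each $\xi$,
$$\bar V_k-P\bar V_k=\frac1\tau\sum_{j=k-\tau}^{k-1}y_j+\frac{\log(\pi^\circ_{k-\tau}/\pi_k^\circ)}{\eta\tau}\le5+6H\mathbf 1_{\mathcal U_k}+\frac{\log(1/\pi_k^\xi)}{\eta\tau}.$$
The right side is nonnegative. Since entropy is at most $\log A\le\eta\tau$, its integral under $\mu_k^\xi$ is at most $6H(1+\mu_k^\xi(\mathcal U_k))$. By (1), the left side has integral at least $-3H$. Hence $\langle\mu_k,|\bar V_k-P\bar V_k|\rangle\le15H(1+\mu_k(\mathcal U_k))$.

Let $\sigma_k^2=P\bar V_k^2-(P\bar V_k)^2$. By (1) again,
$$\langle\mu_k,\sigma_k^2\rangle\le\langle\mu_k,\bar V_k^2-(P\bar V_k)^2\rangle\le90H^2(1+\mu_k(\mathcal U_k)).$$
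By Lemma 5(e), the sum over $k$ is at most $CH^2K$.

**Step 3: the size of the estimates.** Let $\Gamma_k=KI+\sum_{j<k}c_jc_j^\top$. The regression weights were chosen so that $\|\psi\|_{\Gamma_k}\le b_k$.

Each $e_t$ equals $\psi_t^\top\vartheta_k$ plus a martingale difference of conditional variance at most $\sigma_k^2(Z_t)$. So both $\mathbb E_k\|g_k\|^2_{\Gamma_k}$ and $\mathbb E_k\zeta_k^2$ are at most $2\langle\mu_k,\sigma_k^2\rangle+1$. Both random variables are bounded by $(6HL)^2$. By (F2), with probability at least $1-\delta/10$,
$$\sum_{k\in\mathcal S}\big(\|g_k\|_{\Gamma_k}^2+\zeta_k^2\big)\le CH^2K .$$
Since $\|c_k\|^2_{\Gamma_k^{-1}}\le1$, the determinant telescopes to give
$$\sum_k\|c_k\|^2_{\Gamma_k^{-1}}\le2\log\det(\Gamma_{K+1}/K)\le2d\log(1+R^{12})\le d\log K.$$
The definition of $c_k$ gives
$$\|c_k\|^2_{\Omega_k}=c_k^\top g_k+\frac{\zeta_k\hat\lambda_k^\top c_k}{H\sqrt K}\le\|c_k\|_{\Gamma_k^{-1}}\|g_k\|_{\Gamma_k}+\frac{\zeta_k^2}{2H\sqrt K}+\frac12\|c_k\|^2_{\Omega_k}.$$
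By Cauchy–Schwarz, $\sum_{k\in\mathcal S}\|c_k\|^2_{\Omega_k}\le C\Xi$. This has three consequences:
$$\sum_{k\in\mathcal S}(\hat\lambda_k^\top c_k)^2\le C\Xi^2,\qquad \sum_k\langle\mu_k,b_k-b_{k-1}\rangle\le C\Xi,\qquad \sum_k\langle\mu_k,q_k\rangle\le\sqrt K.\tag{11}$$

The first uses $H\sqrt K\le\Xi$. The second uses $b_{k+1}-b_k\le(\psi^\top c_k)^2/(2b_k)$ and (10), with the episodes in $\mathcal J$ adding at most $HE$. For the third, $b_k^2\le K+\sum_j\|c_j\|^2\le K+CR^5\sqrt K\,\Xi\le\kappa R^5K$. Then (10) gives $\langle\mu_k,q_k\rangle\le d\sqrt{\kappa R^5K}/(R^3K)\le K^{-1/2}$.

**Step 4: the bias.** Let $k\in\mathcal S$ and $\bar c_k=\mathbb E_kc_k$. We have $\mathbb E_kg_k=\langle\mu_k^L,\psi\psi^\top/b_k\rangle\vartheta_k$ and $\mathbb E_k\zeta_k=\langle\mu_k^L,\psi\rangle^\top\vartheta_k$. By (9),
$$\Big\|\bar c_k-\vartheta_k+\frac{\Omega_k^{-1}\vartheta_k}{R^5\sqrt K}\Big\|\le R^5\cdot R^{-7}(1+L/H)\,\|\vartheta_k\|\le K^{-1/2}.$$
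Furthermore,
$$\frac{|\psi^\top\Omega_k^{-1}\vartheta_k|}{R^5\sqrt K}\le R^{-3/2}K^{-3/4}\|\psi\|_{\Omega_k^{-1}}\le q_k+K^{-1/2}.$$
Therefore
$$|\psi^\top(\bar c_k-\vartheta_k)|\le q_k+2K^{-1/2},\qquad \|\bar c_k\|\le2R/\sqrt K.\tag{12}$$

**Step 5: the experts.** We have $|\rho_k|\le3R^6$, so $|\iota\rho_k|\le1/2$. The choice of $u_k$ gives $\sum_{z,\iota}\iota\,\omega_k(z,\iota)\rho_k(z)=0$. The total weight thus stays equal to the number of experts, which is at most $AK$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, each expert satisfies
$$\iota\sum_k\rho_k(z)\le\ell_0+\iota^2\sum_k\rho_k(z)^2.$$

The process $\prod_k(1-\iota\rho_k(z))e^{\iota\mathbb E_k\rho_k(z)}$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/10$ every expert also satisfies
$$\iota\sum_k\mathbb E_k\rho_k(z)\le\ell_0+\iota\sum_k\rho_k(z)+\iota^2\sum_k\rho_k(z)^2.$$

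Let $N(z)=K+\sum_k\rho_k(z)^2\in[K,K^2]$. Choose $\iota$ in the grid between $\frac12\sqrt{\ell_0/N(z)}$ and $\sqrt{\ell_0/N(z)}$. The two displays give $\sum_k\mathbb E_k\rho_k(z)\le5\sqrt{\ell_0N(z)}$. By the triangle inequality, $Hu_k=\hat\lambda_k+m_k$ and (11),
$$\sqrt{N(z)}\le b_{K+1}(z)+\Big(\sum_{k\in\mathcal S}(u_k^\top c_k)^2\Big)^{1/2}+2\alpha\sqrt{\mathcal M}\le b_K(z)+\frac{C\Xi+R^6\sqrt{\mathcal M}}H .$$

Let $x_k=\bar c_k-\alpha m_k$. By (12), for $k\in\mathcal S$,
$$h_k\le\mathbb E_k\rho_k+u_k^\top x_k+2K^{-1/2}-5\sqrt{\ell_0}(b_k-b_{k-1}).$$
Off $\mathcal S$, $h_k$ equals the last term alone. On summing over $k$, the terms $b_K(z)$ cancel:
$$H\max_{\mathcal Z_0}\sum_kh_k\le\sum_{k\in\mathcal S}Hu_k^\top x_k+C\sqrt{\ell_0}\,\Xi+5R^6\sqrt{\ell_0\mathcal M}.\tag{13}$$
The last term is at most $\alpha\mathcal M/4+25\ell_0R^{12}/\alpha\le\alpha\mathcal M/4+\sqrt K$.

**Step 6: the negative term.** By (11) and (12),
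$$\sum_k\langle\mu_k,h_k\rangle\ge\sum_{k\in\mathcal S}\lambda_k^\top x_k-C\sqrt{\ell_0}\,\Xi.\tag{14}$$
By (9), $Hu_k-\lambda_k$ is within $R^{-7}$ of $m_k$. So
$$(Hu_k-\lambda_k)^\top x_k\le\frac{2R(\|m_k\|+R^{-7})}{\sqrt K}+\alpha R^{-7}\|m_k\|-\alpha\|m_k\|^2\le K^{-1/2}-\frac\alpha2\|m_k\|^2.\tag{15}$$
Finally, $\|\sum_kh_k\|_\infty\le2K^{0.78}$ and $\mathcal B\ge\frac K2\langle\mu^\star,\mathrm{tax}\rangle$. Lemma 5(f) therefore gives
$$\Big\langle\mu^\star,\sum_kh_k\Big\rangle\le H\max_{\mathcal Z_0}\sum_kh_k+\mathcal B/\kappa+\sqrt K.$$
Combine this with (13)–(15). ∎

### A.6 Proof of Lemma 9 (averaged values)

**Telescoping.** Let $I\subseteq\mathcal S$ be an interval within one epoch. Then $\sum_{k\in I}(V_k-\bar V_k)$ is a combination of at most $2\tau$ functions $V_j$ with coefficients in $[-1,1]$. Also, $\sum_{k\in I}(V_k^\xi-V_k)$ is a difference of two functions $W_j^\xi$. Since $s_k\le\kappa^7/\sqrt K$ on $\mathcal C_0$, Lemma 5(b) gives
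$$\Big|\sum_{k\in I}\Delta_k\Big|\le3\kappa^{18},\qquad \Big|\sum_{k\in I}\Delta_k^\xi\Big|\le3\kappa^{18}.$$
The comparator's part of $\texttt{lag}$ is thus at most $3HE\kappa^{18}\le\sqrt K$.

Split $\mathcal S\setminus\mathcal J$ into at most $E+\sqrt K/\kappa^{18}$ such intervals, each of length at most $2\kappa^{18}\sqrt K$. On them, $|\Delta_k^\xi|\le2\kappa^8/\sqrt K$. Compare $\mu_k^\xi$ with its average over $I$ and use $2\kappa^8x\le1+\kappa^{16}x^2$. This yields
$$\texttt{lag}\le CH\sqrt K+\frac{\kappa^{16}}{\sqrt K}\sum_I\frac1{|I|}\sum_{j,k\in I}\mathbb E_\xi\|\mu_k^\xi-\mu_j^\xi\|_1^2.\tag{16}$$

**Movement is visible in the mean features.** On $\mathcal C$ we have $r_i=\psi^\top w_i'$, where $w_i'=\kappa^{24}K^{-1/2}\Lambda_*^{1/2}w_i$ has norm at most $\kappa^{24}$. By (7),
$$|y_i^\xi-\psi^\top w_i'|\le12H\mathbf 1_{\mathcal C^c}+R^{-10}\qquad(i\in I).$$
The vectors $w_i'$ do not depend on the variable $\xi$. Apply Lemma 1(b) to $Y_k^\xi-Y_j^\xi$ and average over $\xi$:
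$$\mathbb E_\xi\|\mu_k^\xi-\mu_j^\xi\|_1^2\le\kappa^{19}\Big(\kappa^{24}\|\lambda_k-\lambda_j\|+(\mu_k+\mu_j)(\mathcal C^c)+R^{-10}\Big).\tag{17}$$

**The auditor moves slowly.** We have $|I|\le R^{26}$ and $|\rho_i|\le3R^6$, and (12) gives $|\mathbb E_i\rho_i|\le R^{-11}$. Apply Azuma's inequality with a union bound. With probability at least $1-\delta/10$, for every $z\in\mathcal Z_0$, each sum of at most $R^{26}$ consecutive terms $\rho_i(z)$ is bounded in absolute value by $CR^{19}\sqrt\ell$. Hence, for $j,k\in I$,
$$|\log(\omega_k/\omega_j)|\le C\eta R^{19}\sqrt\ell+9\eta^2R^{38}\le R^{-5}.$$
It follows that $\|u_k-u_j\|\le3R^{-5}$. With (9), this gives $\|\lambda_k-\lambda_j\|\le\|m_k\|+\|m_j\|+R^{-4}$.

Insert this in (17), and use (3), $\kappa^{59}\le R^3$ and AM–GM:
$$\frac{\kappa^{16}}{\sqrt K}\,\mathbb E_\xi\|\mu_k^\xi-\mu_j^\xi\|_1^2\le\frac C{\sqrt K}+\frac\alpha8\big(\|m_k\|^2+\|m_j\|^2\big)+\kappa^{-8}\langle\mu_k+\mu_j,\mathrm{tax}\rangle .$$
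Substituting into (16) proves the lemma. ∎

## Appendix B. Proofs of Corollary 3 and Theorem 4

### B.1 Proof of Corollary 3

**(a)** At each state, greedily select actions whose features form a maximal $1/(H^2K)$-separated set. At most $(3BH^2K)^d$ actions remain, and we pad with duplicates so that all states have the same number. Every action-value function has the form $\varphi^\top\theta$ with $\|\theta\|\le2H$. By the performance difference identity, moving the comparator's actions to their nearest selected neighbours costs at most $2/K$ per episode. Apply Theorem 2 to the reduced MDP.

**(b)** Take $\delta=1/K$ and output $\pi_k$ for a uniformly random $k$.

**(c)** Add the step index $h$ to the state and give each step its own block of features. One more coordinate describes the zero-reward states after the last step, so the dimension is $dH+1$. Take $\gamma=1-1/(2H)$ and multiply the reward at step $h$ by $\gamma^{1-h}/2\le1$. The discounted value of every Markov policy is then half its finite-horizon value. The agent simulates the resets with its own coins, and after a simulated reset it follows the same policy until the real episode ends. Apply Theorem 2 with effective horizon $2H$. ∎

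### B.2 Proof of Theorem 4 (lower bound)

We use several copies of the hypercube construction of Zhou et al. (2021). Let
$$m=\min\{\lfloor\log_2A\rfloor,d-3\},\qquad J=\lfloor(d-3)/m\rfloor,\qquad \epsilon=\tfrac18\sqrt{J/K},$$
so that $m\epsilon\le1/8$. Label the actions by the vectors $a\in\{\pm1\}^m$, repeating labels if necessary.

There are $J$ equally likely initial states and two absorbing states. The good absorbing state has reward one, and all other rewards are zero. For a parameter $\theta\in\{\pm1\}^{J\times m}$, action $a$ in initial state $j$ leads to the good state with probability $\frac12+\epsilon\theta_j^\top a$, and otherwise to the bad state, unless the episode ends.

Let $\mathbf e_j$ be the $j$th basis vector of $\mathbb R^J$. Use the features $(1,\mathbf e_j\otimes a,0,0)$ at the initial states and the last two coordinate vectors at the absorbing states, padded with zeros to dimension $d$. After multiplying the features by two, Assumption 1 holds with $B\le2\sqrt d$.

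The regret in episode $k$ is
$$\frac{2\gamma H\epsilon}J\sum_{j,i}\pi_k(a_i\ne\theta_{ji}\mid j).$$
Flipping $\theta_{ji}$ changes only the transitions from state $j$, which is visited $K/J$ times in expectation. The relative entropy between the two laws of the whole interaction is therefore at most
$$\frac KJ\cdot\frac{(2\epsilon)^2}{3/16}=\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniformly random $\theta$, each term $\pi_k(a_i\ne\theta_{ji}\mid j)$ thus has mean at least $1/4$. Hence some $\theta$ has expected regret at least $\gamma Hm\sqrt{JK}/16$. Since $Jm\ge(d-3)/2$, the theorem follows. ∎
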